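# When does a Gaussian process have its paths in a Banach space of type 2?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilbert spaces are characterized by having type 2 and cotype 2, and many Gaussian processes have their paths in no reproducing kernel Hilbert space. We show that type 2 can be retained under a minimal assumption. If a centered Gaussian process has its paths in a separable Banach space of functions of cotype $q<\infty$, then a version of it has its paths in a continuously embedded space of type 2. For every $r>q$, this space can also be given a modulus of convexity of power type $r$. Finite cotype is necessary, and for $q>2$ the choice $r=q$ is impossible in general. As a consequence, a separable Banach space has finite cotype if and only if, for every Gaussian prior on it and every observation, almost all posteriors satisfy the central limit theorem. The main tool is a dimension-free information inequality for mixtures of centered Gaussian measures.

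**Mathematics Subject Classification (2020).** Primary 60G15, 60B11; Secondary 46B09, 46E22, 60B12, 94A17.

## 1 Introduction

Let $X=(X_t)_{t\in T}$ be a centered Gaussian process. One would like its paths $X_\bullet$ to lie in a Banach space of functions (BSF) with good geometry, where point evaluations are always required to be continuous. The best case is a reproducing kernel Hilbert space (RKHS). Driscoll [6] and Lukić and Beder [13] determined when a given RKHS contains the paths, and Karvonen and Sørensen [9] did the same for a given separable BSF.

Steinwart [22] showed that the best case often does not occur. For instance, no RKHS contains the paths of the Wiener process, or those of a Matérn process of order $\alpha\le d/2$ on $[0,1]^d$. It is thus natural to ask how much Hilbert space geometry can be kept. By Kwapień's theorem [10], this geometry consists, up to isomorphism, of type 2 and cotype 2 in the following sense.

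**Definition 1.1.** Let $(\epsilon_i)$ be independent random signs. A Banach space $E$ has *type 2*, respectively *cotype* $q\in[2,\infty)$, if there is a constant $C$ such that all finite families $(x_i)\subset E$ satisfy
$$\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|^2\le C^2\sum_i\|x_i\|^2,\qquad\text{respectively}\qquad\Big(\sum_i\|x_i\|^q\Big)^{2/q}\le C^2\,\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|^2 .$$
The best constants are denoted by $T_2(E)$ and $C_q(E)$.

Keeping only cotype 2 gains nothing, as the following result of Maurey [15] and of Chobanjan and Tarieladze [4] shows.

**Theorem 1.2.** *A centered Gaussian element of a separable Banach space of cotype 2 takes its values almost surely in a continuously embedded Hilbert space.*

The negative results of [22] therefore exclude all separable BSFs of cotype 2. They do not exclude type 2. For example, Brownian paths lie in the fractional Sobolev spaces $W^{s,r}$ with $1/r<s<1/2$. Moreover, type 2 is the property needed for averaging: it is equivalent to the Monte Carlo rate $n^{-1/2}$, and to the central limit theorem (CLT), for all square integrable distributions [8].

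Spaces of type 2 have finite cotype [16], so the paths must at least lie in some space $E$ of finite cotype. The latter condition is very weak. It only says that $E$ does not contain the spaces $\ell_\infty^n$ uniformly, and it holds for spaces such as $L_1$ in which there is no Monte Carlo rate at all.

If $E$ is a Banach lattice of finite cotype, a space of type 2 can be obtained from Maurey's factorization through $L_r$, see [11, Section 1.d]. For general $E$, Buldygin's theorem gives a reflexive subspace of full measure, see [3, Section 3.6], but no information on its type. We know of no published result that produces type 2 from finite cotype alone.

We prove that finite cotype suffices. The difficulty is that the type 2 inequality must hold for *all* families of typical paths, and not only for independently drawn ones. This leads to arbitrary mixtures of centered Gaussian measures. We show that if a sample from such a mixture can be recovered from a noisy observation, then a large part of it lies in a random subspace that has small dimension and carries little information. This is an information-theoretic counterpart of the lower noncommutative Khintchine inequality of Lust-Piquard and Pisier [14].

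Section 2 fixes the notation and Section 3 states the general results. Section 4 treats posterior distributions, Section 5 gives two examples, and Section 6 contains the proofs.

## 2 Preliminaries

All spaces are real. A random element $X$ of a separable Banach space $E$ is *carried by* $F$ if $F$ is a separable Banach space, continuously embedded in $E$, with $\mathrm P(X\in F)=1$. In this case a Gaussian $X$ is also Gaussian in $F$, so $\mathbb E\|X\|_F^2<\infty$. A norm is *$r$-uniformly convex* if, for some $c>0$, we have $1-\|(x+x')/2\|^2\ge c\|x-x'\|^r$ on the unit ball. This implies cotype $r$. In the definition of type 2, the signs may be replaced by standard Gaussian variables.

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\xi\|_2:=(\mathbb E|\xi|^2)^{1/2}$. The orthogonal projection onto a subspace $V\subset\mathbb R^D$ is $P_V$, and $P_V^\perp:=\mathrm{Id}-P_V$. The letters $G$ and $g$ denote standard Gaussian vectors, independent of everything else unless stated otherwise. A random variable is *simple* if it takes finitely many values. Probability spaces are enlarged whenever needed. Constants denoted by $C$ never depend on dimensions.

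We write $\xi\preceq\lambda G$ if $\mathbb E\phi(\xi)\le\mathbb E\phi(\lambda G)$ for all convex $\phi:\mathbb R^D\to\mathbb R$. This relation is preserved by conditional expectations, mixtures of laws and $\xi\mapsto-\xi$. Moreover, $\xi_i\preceq\lambda_iG$ with $\lambda_i\geq 0$ implies $\sum\xi_i\preceq(\sum\lambda_i)G$. For a square integrable random vector $X$ in $\mathbb R^D$ we define
$$\mathsf w(X):=\sup\{\mathbb E\langle X,\xi\rangle:\xi\preceq G\}.$$
It suffices to consider functions $\xi$ of $X$.

Mutual information is denoted by $I(\,\cdot\,;\cdot\,)$. Recall that $I(U_1,\dots,U_n;X)\le\sum I(U_i;X)$ if the $U_i$ are conditionally independent given $X$, and that the reverse inequality holds if the $U_i$ are independent. For a further random variable $\Theta$ we set
$$\mathcal I(X|\Theta):=I(X;X+G\,|\,\Theta),\qquad\operatorname{mmse}_X(s|\Theta):=\big\|X-\mathbb E[X\,|\,\Theta,\sqrt sX+G]\big\|_2^2,$$
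and we omit a constant $\Theta$. The second quantity is nonincreasing in $s$, and by [7],
$$\mathcal I(\sqrt sX|\Theta)=\frac12\int_0^s\operatorname{mmse}_X(\sigma|\Theta)\,d\sigma.\tag{1}$$
For contractions $A$, data processing and the chain rule give
$$\mathcal I(AX)\le\mathcal I(X),\qquad0\le\mathcal I(X)-\mathcal I(X|\Theta)\le I(X;\Theta),\qquad\mathcal I(X+X')\le2\mathcal I(X)+2\mathcal I(X').\tag{2}$$
For the last inequality, split the noise into two independent halves and use the concavity of (1) in $s$.

Finally, let $\xi\preceq G$. The Donsker–Varadhan inequality, together with $\mathbb Ee^{\langle a,\xi\rangle}\le e^{|a|^2/2}$ and $\mathbb Ee^{|P_V\xi|^2/4}\le2^{\dim V/2}$ for fixed $a$ and $V$, shows that
$$\|\mathbb E[\xi|\Theta]\|_2^2\le2I(\xi;\Theta),\qquad\|P_V\xi\|_2^2\le4I(\xi;V)+2\,\mathbb E\dim V\tag{3}$$
for all random variables $\Theta$ and all random subspaces $V$.

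## 3 General Results

Our main result reads as follows.

**Theorem 3.1.** *Let $E$ be a separable Banach space of cotype $q<\infty$, let $X$ be a centered Gaussian element of $E$, and let $r>q$. Then $X$ is carried by an $r$-uniformly convex space $F$ of type 2 such that*
$$\|\cdot\|_E\le\|\cdot\|_F,\qquad T_2(F)\le C,\qquad\mathbb E\|X\|_F^2\le C\,\mathbb E\|X\|_E^2,$$
*where $C$ depends only on $q$, $r$ and $C_q(E)$.*

In particular, let $X_1,\dots,X_n$ each have the law of $X$, with *arbitrary* joint distribution. If the signs are independent of $(X_i)$, then
$$\mathbb E\Big\|\sum_ia_i\epsilon_iX_i\Big\|_E^2\le C^3\sum_ia_i^2\;\mathbb E\|X\|_E^2,\qquad a\in\mathbb R^n .$$
For processes, we obtain an answer to the question in the title.

**Corollary 3.2.** *Let $X=(X_t)_{t\in T}$ be a centered Gaussian process on a complete probability space, and let $E_0$ be any set of functions on $T$, for example $\ell_\infty(T)$ or $\mathbb R^T$. Then the following are equivalent:*

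*i) There are a separable BSF $E\subset E_0$ of finite cotype and a version $Y$ of $X$ with $\mathrm P(Y_\bullet\in E)>0$.*

*ii) There are a separable BSF $F\subset E_0$ of type 2 and a version $Y$ of $X$ with $\mathrm P(Y_\bullet\in F)=1$.*

*If $E$ has cotype $q$ and $r>q$, then $F$ can be chosen $r$-uniformly convex and contained in $E$.*

The proof rests on two results about Gaussian mixtures, which need no assumption on cotype. For a simple random $D\times n$ matrix $Z$, define
$$\mathcal J(Z):=\inf_V\big\{I(V;Z)+\mathbb E\dim V+\|P_V^\perp Z\|_2^2\big\},$$
where $V$ runs over all random subspaces of $\mathbb R^D$ defined jointly with $Z$. Thus $\mathcal J(Z)$ is the price of one subspace that nearly contains *all* columns of $Z$. The next theorem controls it by the information in a *single* random combination of the columns.

**Theorem 3.3.** *There is a universal constant $C$ such that every simple random matrix $Z$ satisfies*
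$$\mathcal J(2Z)\le\mathcal J(Z)+C\,\mathcal I(Zg).$$

Already for $D=1$, a Gaussian mixture whose variance is $G^2$ is not subgaussian. The following theorem shows that, in every dimension, this failure is confined to an exponentially small remainder.

**Theorem 3.4.** *Let $\xi\preceq G$ and $\omega$ be simple random variables. Given $\omega$, let $\zeta$ be centered Gaussian with covariance $\mathbb E[\xi\xi^\top|\omega]$. Then for every positive definite matrix $S$ and every $L\in\mathbb N$ there is a random vector $\tilde\zeta$ with*
$$\tilde\zeta\preceq CL\,G,\qquad\|S(\zeta-\tilde\zeta)\|_2\le CL\,2^{-L}\|S\xi\|_2,$$
*where $C$ is universal.*

Our construction of $F$ uses the Hahn–Banach theorem and is not explicit. We do not know whether $F$ can even be chosen 2-uniformly smooth.

## 4 Results for Posterior Distributions

Let a centered Gaussian element $X$ of $E$ serve as a prior, and let a $\sigma$-algebra $\mathcal G$ describe an arbitrary observation. The *posterior* is the conditional law of $X$ given $\mathcal G$. In general it is not Gaussian, and it may be singular with respect to the prior. Let $X_1,X_2,\dots$ be conditionally independent draws from it.

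**Theorem 4.1.** *For a separable Banach space $E$ the following are equivalent:*

*i) $E$ has finite cotype.*

*ii) Every centered Gaussian element of $E$ is carried by a space of type 2.*

*iii) There is a constant $C$ such that for all $X$, $\mathcal G$ and $n$,*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nX_i-\mathbb E[X|\mathcal G]\Big\|_E^2\le\frac Cn\,\mathbb E\|X\|_E^2 .$$

*iv) For all $X$ and $\mathcal G$, almost every posterior satisfies the CLT in $E$.*

## 5 Two Concrete Examples

The first example shows that bounded paths alone do not suffice in Corollary 3.2.

**Example 5.1.** The process $X_j:=(\log(j+1))^{-3/4}g_j$, $j\in\mathbb N$, has its paths in $c_0$, but in no separable BSF $E\subset\ell_\infty$ of finite cotype.

For $q=2$, Theorem 1.2 allows $r=q$ in Theorem 3.1. This fails for every $q>2$.

**Example 5.2.** Let $q>2$. The Lorentz space $\ell_{q,1}$ has norm $\sum_ii^{1/q-1}x_i^*$, where $x^*$ is the decreasing rearrangement of $(|x_i|)$, and it has cotype $q$, see [5]. There is a centered Gaussian element of $\ell_{q,1}$ that is carried by no space having both type 2 and cotype $q$.

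## 6 Proofs

### 6.1 Two Auxiliary Lemmas

The first lemma is a version, for a fixed law, of an estimate from recent proofs of the majorizing measure theorem [12, 18, 23]. The argument follows [18, 23].

**Lemma 6.1.** *Every square integrable $X$ satisfies $\sum_{j\in\mathbb Z}2^{-j}\mathcal I(2^jX)\le4\mathsf w(X)$.*

**Proof of Lemma 6.1:** On $L_2$, the functional $\mathsf w$ is continuous and $\mathcal I$ is lower semicontinuous. We may thus assume that $X$ is simple. For a real function $c$ on its range, put
$$\Psi(\rho):=\mathbb E\max_x\Big(\langle x-X,G\rangle-c(x)+c(X)-\frac\rho2|x-X|^2\Big)\ge0 .$$
The maximizer $\hat x_\rho$ is a function of $\rho X+G$. Hence, for almost all $\rho$,
$$-\Psi'(\rho)=\tfrac12\|\hat x_\rho-X\|_2^2\ge\tfrac12\operatorname{mmse}_X(\rho^2).$$
By Kantorovich duality, $\inf_c\Psi(0)$ is the maximum of $\mathbb E\langle X,G\rangle$ over all couplings of $X$ and $G$, which is at most $\mathsf w(X)$. With (1) and Fubini's theorem we obtain
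$$\sum_j2^{-j-1}\mathcal I(2^jX)\le\int_0^\infty\mathcal I(\rho X)\frac{d\rho}{\rho^2}=\int_0^\infty\operatorname{mmse}_X(\rho^2)\,d\rho\le2\mathsf w(X).\qquad\square$$

The second lemma is Pisier's device for approximating the Rademacher projection, see [20, Chapter 2].

**Lemma 6.2.** *Let $f\preceq G$ be a function of $g$, or of a vector $\epsilon$ of random signs, and of further independent variables. Let $f=\sum_kf_k$ be its Hermite expansion in $g$, respectively its Walsh expansion in $\epsilon$, ordered by degree. Then for $L\in\mathbb N$ there is an $\tilde f\preceq2LG$ such that all matrices $A$ satisfy*
$$\|A(f_1-\tilde f)\|_2\le L2^{-L}\|Af\|_2 .$$

**Proof of Lemma 6.2:** By Bernstein's inequality and the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-\frac12,\frac12]$ of total variation at most $2L$ such that $\int h\,d\mu=h'(0)$ for all polynomials $h$ of degree at most $L$. For $|s|\le1$, the function $T_sf:=\sum s^kf_k$ is a conditional expectation of a copy of $f$. Hence $\tilde f:=\int T_sf\,d\mu(s)\preceq2LG$. Moreover, $\tilde f-f_1=\sum_{k>L}(\int s^kd\mu)f_k$, and these coefficients are bounded by $L2^{-L}$. $\square$

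### 6.2 Proof of Theorem 3.3

Fix a simple random matrix $Z$ and put $v:=\|Z\|_2^2$. An *$s$-sample* consists of a signal $X=Zg$ and an observation $Y=\sqrt sX+G$. All samples use the same $Z$, but independent copies of $g$ and $G$. Given $Z$, the observation is centered Gaussian with covariance $\mathrm{Id}+sZZ^\top$. By (1) we have $I(Y;Z)\le sv/2$.

A *state* $(\Theta,V)$ consists of a finite list $\Theta$ of observations and a $\Theta$-measurable subspace $V$. Its cost and its error at level $s$ are
$$c(\Theta,V):=I(\Theta;Z)+\mathbb E\dim V,\qquad e_s(\Theta,V):=\big\|P_V^\perp(X-\mathbb E[X|\Theta,Y])\big\|_2,$$
where $(X,Y)$ is a new $s$-sample. The key lemma halves $s$ at a small price. Its proof combines the pinning argument of [17] with the idea of linearity testing and self-correction from [2].

**Lemma 6.3.** *For every state $(\Theta,V)$, every $s>0$ and every $M\in\mathbb N$ there is a state $(\Theta',V')$ with*
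$$c(\Theta',V')\le c(\Theta,V)+3Msv,\qquad e_{s/2}(\Theta',V')\le e_s(\Theta,V)+20\sqrt{v/M}.$$

**Proof of Lemma 6.3:** Put $\beta:=\sqrt{v/M}$.

*Step 1: After pinning, the posterior mean is almost linear.* Let $\Theta_i$ be $\Theta$ extended by the observations of $i$ new $s$-samples. Since $\mathbb E[X|\Theta_i,Y]$ is a martingale in $i$, there is an $i<M$ with
$$\big\|\mathbb E[X|\Theta_{i+1},Y]-\mathbb E[X|\Theta_i,Y]\big\|_2\le\beta.\tag{4}$$
Write $m(y):=\mathbb E[X|\Theta_i,Y=y]$. This function is odd and smooth, with derivatives of polynomial growth. Its Jacobian $\nabla m(y)=\sqrt s\operatorname{Cov}(X|\Theta_i,Y=y)$ is positive semidefinite, and $\mathbb E\operatorname{tr}\nabla m(Y)\le\sqrt s\,v$.

Take two new $s$-samples $(X_1,Y_1)$ and $(X_2,Y_2)$. Then $X_\pm:=(X_1\pm X_2)/\sqrt2$ and $Y_\pm:=(Y_1\pm Y_2)/\sqrt2$ again form two such samples, and $(Y_+,Y_-)$ generates the same $\sigma$-algebra as $(Y_1,Y_2)$. Applying (4) to $X_1$, $X_2$ and $X_+$ gives
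$$\Big\|m(Y_+)-\frac{m(Y_1)+m(Y_2)}{\sqrt2}\Big\|_2\le(1+\sqrt2)\beta .$$

Now condition on $(Z,\Theta_i)$ and let $m=\sum_{k\text{ odd}}m_k$ be the Hermite expansion with respect to the Gaussian law of $Y$. Conditioning further on $Y_+$ turns the last difference into $\sum_k(1-2^{(1-k)/2})m_k(Y_+)$. The coefficients with $k\ge3$ are at least $1/2$. Writing $m_1(y)=By$, with a matrix $B$ depending on $(Z,\Theta_i)$, we conclude that
$$\|m(Y)-BY\|_2\le5\beta.\tag{5}$$
This bound holds for every random vector having the same conditional law as $Y$ given $(Z,\Theta_i)$.

*Step 2: One more observation reveals $B$.* Let $Y'$ be the observation of a new $2s$-sample. Then (5) applies to $\bar Y:=(Y'+G')/\sqrt2$, where $G'$ is a new standard Gaussian vector. Averaging over $G'$ only and integrating by parts, we define
$$\hat B:=\mathbb E_{G'}\nabla m(\bar Y)=\sqrt2\,\mathbb E_{G'}\big[m(\bar Y)G'^\top\big].$$
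This is a positive semidefinite function of $(\Theta_i,Y')$ with $\mathbb E\operatorname{tr}\hat B\le\sqrt s\,v$. Since $\hat B-B=\sqrt2\,\mathbb E_{G'}[(m(\bar Y)-B\bar Y)G'^\top]$, Bessel's inequality gives $\|\hat B-B\|_2\le5\sqrt2\beta$.

Let $U$ be spanned by the eigenvectors of $\hat B$ with eigenvalues above $1/(M\sqrt s)$, and put $V':=V+U$. Then $\mathbb E\dim U\le Msv$ and $\|P_U^\perp\hat B\|_2\le\beta$. Therefore
$$\|P_{V'}^\perp B\|_2\le9\beta.\tag{6}$$

*Step 3: Self-correction.* Let $Y''$ be the observation of a new $(3s/2)$-sample, and put $\Theta':=(\Theta_i,Y',Y'')$. The added observations carry at most $2Msv$ of information on $Z$, which proves the bound on the cost.

For a new signal $X$, put $Y_0:=\sqrt{s/2}\,X+G$ and $Y:=\sqrt sX+G$. Estimate (5) applies to both vectors $(Y_0\pm Y'')/\sqrt2$. Thus
$$\hat X:=m\Big(\frac{Y_0+Y''}{\sqrt2}\Big)+m\Big(\frac{Y_0-Y''}{\sqrt2}\Big)$$
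has $L_2$-distance at most $10\beta$ from $\sqrt2BY_0=BY+(\sqrt2-1)BG$. Using (5) and (6), we find
$$\|P_{V'}^\perp(X-\hat X)\|_2\le\|P_V^\perp(X-m(Y))\|_2+15\beta+9(\sqrt2-1)\beta\le e_s(\Theta,V)+20\beta .$$
Since $\hat X$ and $V'$ are functions of $(\Theta',Y_0)$, the left-hand side is at least $e_{s/2}(\Theta',V')$. $\square$

**Proof of Theorem 3.3:** Start from the empty list and $V=\{0\}$. Apply Lemma 6.3 successively at the levels $2^{-k}s$, with $M_k:=\lceil10^6(3/2)^k\rceil$ and $k\ge0$. The costs add up to at most $C_0sv$ with a universal $C_0\ge1$, and the increments of the error add up to at most $\sqrt v/5$.

As the level tends to zero, we have $\|\mathbb E[X|\Theta,Y]\|_2\le\|\mathbb E[X|Z,Y]\|_2\to0$. After sufficiently many steps we thus obtain a random subspace $U$ with $\|P_U^\perp Z\|_2\le\operatorname{mmse}_{Zg}(s)^{1/2}+\sqrt v/4$. Consequently,
$$I(U;Z)+\mathbb E\dim U+\|P_U^\perp Z\|_2^2\le\big(C_0s+\tfrac18\big)\|Z\|_2^2+2\operatorname{mmse}_{Zg}(s).\tag{7}$$

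The infimum defining $\mathcal J(Z)$ is attained by a simple $V$. Indeed, if $\mu$ is the law of $Z$, then $\mathcal J(Z)$ is the value at $\mu$ of the convex envelope of the continuous function
$$\mu'\mapsto\operatorname{KL}(\mu'\|\mu)+\min_V\big(\dim V+\mathbb E_{\mu'}|P_V^\perp Z|^2\big)$$
on a finite-dimensional simplex.

Fix such a $V$ and put $\bar v:=\|P_V^\perp Z\|_2^2$. Conditionally on $V$, apply (7) to $P_V^\perp Z$ with $s:=1/(2C_0)$. Since $V+U$ cannot do better than $V$, the chain rule gives
$$\bar v\le\tfrac58\bar v+2\operatorname{mmse}_{P_V^\perp Zg}(s|V)\le\tfrac58\bar v+\tfrac4s\,\mathcal I(Zg),$$
where the last step uses (1) and (2). Finally, using the same $V$ for $2Z$ shows $\mathcal J(2Z)\le\mathcal J(Z)+3\bar v$. $\square$

We record some consequences. Passing to $AV$, respectively to $V+V'$ with conditionally independent $V$ and $V'$, shows that
$$\mathcal J(AZ)\le\mathcal J(Z)\ \text{ for contractions }A,\qquad\mathcal J(Z\pm Z')\le2\mathcal J(Z)+2\mathcal J(Z').\tag{8}$$
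Now let $(P_j)_{j\in\mathbb Z}$ be a nonincreasing sequence of deterministic orthogonal projections and put $a_j:=\mathcal J(2^jP_jZ)$. Theorem 3.3 and (8) give $a_{j+1}\le a_j+C\mathcal I(2^jP_jZg)$. The sum $\sum2^{-j}a_j$ is finite, because $a_j\le\min\{D,4^j\|Z\|_2^2\}$. Multiplying by $2^{-j-1}$ and summing therefore yields
$$\sum_j2^{-j}\mathcal J(2^jP_jZ)\le C\sum_j2^{-j}\mathcal I(2^jP_jZg).\tag{9}$$

### 6.3 Proof of Theorem 3.4

Realize $(\xi,\omega)$ on a finite probability space $\{1,\dots,n\}$. Let $Z_\xi$ be the matrix with columns $\mathrm P(\{i\}|\omega)^{1/2}\xi(i)$. It is a function of $\omega$, it is linear in $\xi$, and $Z_\xi Z_\xi^\top=\mathbb E[\xi\xi^\top|\omega]$. We may thus take $\zeta=Z_\xi g$.

**Proof of Theorem 3.4:** By scaling $S$ we may assume $\|S\xi\|_2=1$. Let $\mathcal C$ be the set of functions $f(\omega,g)$ with $f\preceq G$ and $\|Sf\|_2\le1$. It is convex and weakly compact in $L_2$. By Lemma 6.2 it suffices to find $f\in\mathcal C$ with $Cf_1=\zeta$. By separation, it is enough to show that every matrix $Z=Z(\omega)$ satisfies
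$$\mathbb E\langle Z,Z_\xi\rangle\le C\sup_{f\in\mathcal C}\mathbb E\langle Zg,f\rangle=C\inf_{Zg=\tau'+\tau''}\big(\|S^{-1}\tau'\|_2+\mathsf w(\tau'')\big).$$
Here the equality is the formula for the support function of an intersection. By homogeneity we may assume $Zg=\tau'+\tau''$ with $\|S^{-1}\tau'\|_2\le1$ and $\mathsf w(\tau'')\le1$, and we have to show $\mathbb E\langle Z,Z_\xi\rangle\le C$.

Let $P_j$ be the spectral projection of $S^2$ for the interval $(0,2^{-j}]$. Then $\sum_j2^jP_j\le2S^{-2}$. Hence (1), (2) and Lemma 6.1 give
$$\sum_j2^{-j}\mathcal I(2^jP_jZg)\le\sum_j2^j\|P_j\tau'\|_2^2+2\sum_j2^{-j}\mathcal I(2^j\tau'')\le10 .$$
By (9), the numbers $a_j:=\mathcal J(2^jP_jZ)$ satisfy $\sum2^{-j}a_j\le C$.

Choose subspaces $V_j$ attaining $a_j$, drawn conditionally independently with laws depending only on $Z$. Replacing $V_j$ by $P_jV_j$, we may assume $V_j\subset\operatorname{ran}P_j$. The matrices $R_j:=P_{V_j}^\perp P_jZ$ satisfy $\|R_j\|_2^2\le4^{-j}a_j$. They vanish for large $j$, and they converge to $Z$ in $L_2$ as $j\to-\infty$, because $\mathbb E\dim V_j\to0$. Therefore
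$$Z=\sum_j\big[(P_j-P_{j+1})R_j+(P_{j+1}R_j-R_{j+1})\big].$$

For the first terms we have
$$\sum_j\mathbb E\langle(P_j-P_{j+1})R_j,Z_\xi\rangle\le\sum_j\Big(2^j\|R_j\|_2^2+2^{-j-2}\|(P_j-P_{j+1})\xi\|_2^2\Big)\le\sum_j2^{-j}a_j+\tfrac12 .$$
The columns of $P_{j+1}R_j-R_{j+1}$ lie in $U_j:=V_{j+1}+P_{j+1}V_j$. By (3), we have $\|P_{U_j}Z_\xi\|_2^2=\|P_{U_j}\xi\|_2^2\le4(a_j+a_{j+1})$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\langle P_{j+1}R_j-R_{j+1},Z_\xi\rangle\le3\cdot2^{-j}(a_j+a_{j+1}).$$
Summing over $j$ finishes the proof. $\square$

### 6.4 Constructing Norms of Type 2

Fix $m\in\mathbb N$ and a positive definite $S$ with $|S|\le1$. Let $\mathcal W$ be the class of random vectors $\xi$ such that for every integer $k\ge0$ there is a $\xi_k\preceq2^kG$ with $\|S(\xi-\xi_k)\|_2\le2^{-mk}$. We may always take $\xi_k$ to be a function of $\xi$.

The class $\mathcal W$ contains every $\xi\preceq G$, and it is stable under conditional expectations and mixtures. The differences $d_0:=\xi_0$ and $d_k:=\xi_k-\xi_{k-1}$ satisfy
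$$d_k\preceq2^{k+1}G,\qquad\|Sd_k\|_2\le2^{m+1-mk}.\tag{10}$$

**Lemma 6.4.** *There is a constant $K\ge1$, depending only on $m$, with the following property. If $\xi\in\mathcal W$ and $\omega$ are simple, and $\zeta$ is formed from them as in Theorem 3.4, then $\zeta/K\in\mathcal W$.*

**Proof of Lemma 6.4:** For $l\ge0$ write $\zeta=\sum_{k\le l}Z_{d_k}g+Z_{\xi-\xi_l}g$. The last term satisfies $\|SZ_{\xi-\xi_l}g\|_2\le2^{-ml}$. Apply Theorem 3.4 to $2^{-k-1}d_k$ with $L_k:=2m(l-k)+1$. This yields a $\tilde\zeta$ with
$$\tilde\zeta\preceq C\sum_{k\le l}L_k2^{k+1}\,G,\qquad\|S(\zeta-\tilde\zeta)\|_2\le2^{-ml}+C\sum_{k\le l}L_k2^{-L_k}2^{m+1-mk}.$$
Up to factors depending on $m$, the two sums are bounded by $2^l$ and $2^{-ml}$. $\square$

We call a seminorm $p$ on $\mathbb R^D$ *admissible* if $\mathbb E\,p(\xi)^2\le1$ for all $\xi\in\mathcal W$. By martingale convergence it suffices to check this for simple $\xi$.

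**Proposition 6.5.** *Every admissible seminorm is dominated by a seminorm $\bar p$ such that $\mathbb E\,\bar p(G)^2\le2$ and, for all finite families $(x_i)$,*
$$\mathbb E\,\bar p\Big(\sum_ig_ix_i\Big)^2\le2K^4\sum_i\bar p(x_i)^2 .$$

**Proof of Proposition 6.5:** Let $p$ be admissible. Let $\Phi$ be the set of even, 2-homogeneous functions $\phi:\mathbb R^D\to[0,\infty)$ with $\mathbb E\phi(\xi)\le1$ for all simple $\xi\in\mathcal W$. It is convex. It is also compact for pointwise convergence, since $\epsilon_1x\in\mathcal W$ for all small $x$. We claim that some $\phi\in\Phi$ satisfies
$$\mathbb E\,p\Big(\sum_ig_ix_i\Big)^2\le K^2\sum_i\phi(x_i)\qquad\text{for all finite families }(x_i).\tag{11}$$

Suppose not. By compactness, finitely many families $(x_{ai})_i$ of nonzero vectors already cannot be accommodated. By separation, after rescaling each family, we have
$$\max_{\phi\in\Phi}\sum_{a,i}\phi(x_{ai})<1<K^{-2}\sum_a\mathbb E\,p\Big(\sum_ig_ix_{ai}\Big)^2.\tag{12}$$
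Let $l$ run over the finitely many lines spanned by the $x_{ai}$, and put
$$w_{al}:=\sum_{i:\,x_{ai}\in l}|x_{ai}|^2,\qquad w_l(\xi):=\mathbb E|\xi|^2\mathbf 1_{\{\xi\in l\}} .$$
The vectors $(w_l(\xi))_l$ with simple $\xi\in\mathcal W$ form a convex set. One of them dominates $(\sum_aw_{al})_l$ coordinatewise. Otherwise, a nonnegative separating functional would define a $\phi\in\Phi$, vanishing off these lines, that violates the first inequality in (12).

Take such a $\xi$. On the event $\xi\in l\setminus\{0\}$, draw the label $\omega=a$ with probability $w_{al}/w_l(\xi)$, and assign a dummy label in all remaining cases. Then $\mathbb E\,\xi\xi^\top\mathbf 1_{\{\omega=a\}}=\sum_ix_{ai}x_{ai}^\top$. By homogeneity, the associated $\zeta$ satisfies
$$\mathbb E\,p(\zeta)^2\ge\sum_a\mathbb E\,p\Big(\sum_ig_ix_{ai}\Big)^2>K^2 .$$
This contradicts Lemma 6.4, and (11) is proved.

The convex envelope of $\phi$ is the square of an admissible seminorm $p'$. Moreover, (11) holds with $p'^2$ in place of $\phi$. To see this, apply (11) to independent simple random vectors with means $x_i$ and use Jensen's inequality.

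We finish with Rubio de Francia's iteration [21]. Put $p^{(0)}:=p$ and $p^{(k+1)}:=(p^{(k)})'$. Then $\bar p^2:=\sum_{k\ge0}(2K^2)^{-k}(p^{(k)})^2$ has the asserted properties. $\square$

### 6.5 Using the Cotype

In this subsection $N=2^n$ with $n\ge1$, and $X^{[N]}$ denotes the matrix whose columns are $N$ independent copies of a random vector $X$.

**Lemma 6.6.** *If $X$ is simple and $\mathbb EXX^\top\le\frac2N\mathrm{Id}$, then $\operatorname{mmse}_X(1)\le28n^2\mathcal J(X^{[N]})/N$.*

**Proof of Lemma 6.6:** Let $V$ attain $\mathcal J(X^{[N]})=:Nh$. Put $\Pi:=\mathbb EP_V$ and $\Delta_i:=\mathbb E[P_V|X_i]-\Pi$. By independence, $\sum\|\Delta_i\|_2^2\le\mathbb E\dim V$ and $\sum I(V;X_i)\le I(V;X^{[N]})$. Hence some column, which we call $X$, satisfies
$$I(V;X)+\|\Delta\|_2^2+\|P_V^\perp X\|_2^2\le h .$$
Let $Q$ be the spectral projection of $\Pi$ for $[0,\frac14]$. Its corank is at most $4Nh$, so $\|X-QX\|_2^2\le8h$.

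Given $X$, draw independent copies $V_1,\dots,V_n$ of $V$ and put $A_k:=QP_{V_k}\cdots QP_{V_1}$. Telescoping gives $\|X-A_nX\|_2\le4n\sqrt h$. Since $A_k$ is a contraction with range in that of $Q$, we have
$$\|A_{k+1}\|_2^2\le\mathbb E\operatorname{tr}\big(A_k^\top(\Pi+\Delta)A_k\big)\le\tfrac14\|A_k\|_2^2+\|\Delta\|_2\|A_k\|_2\le\tfrac12\|A_k\|_2^2+h .$$
From $\|A_1\|_2^2\le Nh$ we get $\|A_n\|_2^2\le4h$. The estimator $A_n(X+\sqrt2G)$ thus shows $\operatorname{mmse}_X(\frac12|A_n)\le24n^2h$. Finally, (1) and (2) give
$$\tfrac12\big(\operatorname{mmse}_X(1)-\operatorname{mmse}_X(\tfrac12|A_n)\big)\le\int_0^1\big(\operatorname{mmse}_X(s)-\operatorname{mmse}_X(s|A_n)\big)ds\le2I(X;A_n)\le2nh .\qquad\square$$

**Lemma 6.7.** *Let $\xi\preceq G$ with $\mathbb E\xi\xi^\top\le\frac1N\mathrm{Id}$, and let $t$ be a simple random vector defined jointly with $\xi$. Then*
$$\mathbb E\langle t,\xi\rangle\le Cn^2N^{-1}\,\mathsf w(t^{[N]}g).$$

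**Proof of Lemma 6.7:** Choose $j_0\in\mathbb Z$ with $4^{j_0}\|t\|_2^2\le1/N$ and put $P_{j_0}:=\mathrm{Id}$. For $j\ge j_0$ let $\mathcal G_j$ be generated by the observations $2^iP_it+G_i$ with $j_0\le i\le j$, and let $\mathcal G_{j_0-1}$ be trivial. Put
$$m_j:=\mathbb E[t|\mathcal G_j],\qquad M_j:=\mathbb E(t-m_j)(t-m_j)^\top,\qquad b_j:=\operatorname{tr}(P_jM_j).$$
Recursively, $P_{j+1}$ projects onto the span of those eigenvectors of $P_jM_jP_j$ in $\operatorname{ran}P_j$ whose eigenvalues are at most $4^{-j-1}/N$. Then $b_j\le D4^{-j}/N$, so $b:=\sum2^jb_j$ is finite and
$$t=m_{j_0}+\sum_{j\ge j_0}\big[(P_j-P_{j+1})(t-m_j)+P_{j+1}(m_{j+1}-m_j)\big].$$

The rank of $P_j-P_{j+1}$ is at most $4^{j+1}Nb_j$. By the covariance bound on $\xi$, the first term in the bracket therefore contributes at most $2^{j+1}b_j$ to $\mathbb E\langle t,\xi\rangle$.

Put $I_j:=I(t;\mathcal G_j)$. By (3), the second term contributes at most $\sqrt{2b_jI_{j+1}}\le2^jb_j+2^{-j-1}I_{j+1}$, and $m_{j_0}$ contributes at most $\|t\|_2\sqrt{2I_{j_0}}$. By (1), we have $I_{j+1}-I_j\le2\cdot4^jb_j$ and $I_{j_0}\le\frac124^{j_0}\|t\|_2^2$. Summation gives
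$$\mathbb E\langle t,\xi\rangle\le5b+2^{j_0+1}\|t\|_2^2 .$$

To bound $b_j$, let $t'$ be a conditionally independent copy of $t$ given $\mathcal G_{j-1}$. Then $X:=2^jP_j(t-t')$ satisfies the assumption of Lemma 6.6. Together with (8), this yields
$$4^jb_j=\operatorname{mmse}_X(1|\mathcal G_{j-1},t')\le\operatorname{mmse}_X(1)\le112\,n^2N^{-1}\mathcal J(2^jt^{[N]}).$$
By (9), with all projections equal to the identity, and Lemma 6.1, we get $b\le Cn^2N^{-1}\mathsf w(t^{[N]}g)$. Now let $j_0\to-\infty$. $\square$

The next inequality is modeled on Pisier's factorization theorem for operators on $C(K)$, see [19].

**Proposition 6.8.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^D$ with cotype $q$ constant $C_q$ and $\mathbb E\|G\|^2\le1$, and let $0<\theta<2/q$. Then there are a positive definite $S$ and a norm $\nu\ge|S\cdot|$ with $\mathbb E\nu(G)^2\le1$ such that*
$$\|x\|\le C2^{-k\theta}\max\{\nu(x),2^k|Sx|\},\qquad x\in\mathbb R^D,\ k=0,1,2,\dots\tag{13}$$
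*Here $C$ depends only on $q$, $\theta$ and $C_q$.*

**Proof of Proposition 6.8:** Fix $\theta<\theta_1<2/q$. For $n\ge0$ put
$$\kappa_n:=\sup\big\{(\mathbb E\|\xi\|^2)^{1/2}:\xi\preceq G,\ \mathbb E\xi\xi^\top\le2^{-n}\mathrm{Id}\big\}\le1 .$$
In finite dimensions $\kappa_n=O(2^{-n/2})$, so $A:=\sup_n2^{n\theta_1/2}\kappa_n$ is finite.

*Step 1: We show $A\le C$.* Let $t$ be simple with $\mathbb E\|t\|_*^2\le1$, where $\|\cdot\|_*$ is the dual norm. Let $f\preceq G$ be a function of $t^{[N]}$ and $g$. Write $g_i=\epsilon_i|g_i|$, and let $f_1=\sum\epsilon_iy_i$ be the part of $f$ of degree one in $\epsilon$. Hölder's inequality and the cotype give
$$\mathbb E\langle t^{[N]}g,f\rangle=\mathbb E\sum_i|g_i|\langle t_i,y_i\rangle\le C_qN^{1-1/q}(\mathbb E\|f_1\|^2)^{1/2}.$$
The formula $f_1(\epsilon)=\mathbb E_{\epsilon'}[(\sum_i\epsilon_i')f(\epsilon\epsilon')]$ shows that $f_1\preceq\sqrt NG$. With $\tilde f$ from Lemma 6.2, the vector $(f_1-\tilde f)/(\sqrt N+2L)$ is therefore among those defining $\kappa_{2L}$. Lemma 6.7 and duality yield
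$$\kappa_n\le Cn^22^{-n/q}\big(2L+(2^{n/2}+2L)\kappa_{2L}\big).$$
The choice $L:=\lceil n/\theta_1\rceil$ gives $\kappa_{2L}\le A2^{-n}$, and hence
$$2^{n\theta_1/2}\kappa_n\le Cn^32^{-n(1/q-\theta_1/2)}(1+A).$$
For $n\ge n_0(q,\theta_1,C_q)$ the right-hand side is at most $(1+A)/2$. Thus $A\le2^{n_0}$.

*Step 2: Duality.* Fix $k$. For continuous $h:\mathbb R^D\to\mathbb R$ of at most quadratic growth, put
$$\Psi(h):=\inf\big\{4^{-k}\operatorname{tr}\Sigma+\mathbb E\phi(G):\ \Sigma\ge0,\ \phi\text{ convex},\ h(x)\le\langle\Sigma x,x\rangle+\phi(x)\text{ for all }x\big\}.$$
This functional is sublinear and real-valued, with $\Psi(h)\ge h(0)$. Choose a linear $\Lambda\le\Psi$ with $\Lambda(\|\cdot\|)=\Psi(\|\cdot\|)$. Then $\Lambda$ is positive, $\Lambda(1)=1$, and
$$\Lambda\big((|\cdot|-R)_+^2\big)\le\mathbb E(|G|-R)_+^2\to0\qquad\text{as }R\to\infty .$$
So $\Lambda$ is integration with respect to the law of some $\xi$. From $\Lambda\le\Psi$ we get $\xi\preceq G$ and $\mathbb E\xi\xi^\top\le4^{-k}\mathrm{Id}$. Hence $\Psi(\|\cdot\|)\le\kappa_{2k}<w:=2^{n_0+1-k\theta_1}$.

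Choose $\Sigma$ and $\phi$ witnessing this bound. After symmetrization $\phi$ is even, so $0\le\phi(0)\le\phi$ and $\phi(0)<w$. By convexity, the gauge $\nu_k$ of $\{\phi\le2w\}$ satisfies $\nu_k\le\max\{1,\phi/w\}$. Thus $\mathbb E\nu_k(G)\le2$, and $\mathbb E\nu_k(G)^2\le C$ by the equivalence of Gaussian moments. The matrix $\Sigma_k:=4^{-k}\Sigma/w$ has trace at most one, and homogeneity gives
$$\|x\|\le3w\max\big\{\nu_k(x),\,2^k\langle\Sigma_kx,x\rangle^{1/2}\big\}.$$
With $\eta:=\theta_1-\theta$ and a sufficiently small $c=c(\eta)>0$, the assertion holds for
$$S^2:=c^2\Big(D^{-1}\mathrm{Id}+\sum_k4^{-\eta k}\Sigma_k\Big),\qquad\nu:=|S\cdot|+c\sum_k2^{-\eta k}\nu_k .\qquad\square$$

### 6.6 Proof of Theorem 3.1 and its Corollary

**Proof of Theorem 3.1:** Put $\vartheta:=2/r$. Choose $m\in\mathbb N$ and $\theta$ with $\vartheta+1/m<\theta<2/q$. We first consider a seminorm $\|\cdot\|$ on $\mathbb R^D$ as in Proposition 6.8, together with the resulting $S$ and $\nu$. Note that $|S|^2=\mathbb E|SG|^2\le1$. For a norm $p$ and $u>0$, write
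$$K_p(u,x):=\min\big\{(p(y)^2+u^2|Sz|^2)^{1/2}:x=y+z\big\}.$$

*Step 1: A norm of type 2.* The norm $p_0(x):=\sup_{k\ge0}2^{-k/m}K_\nu(2^k,x)$ satisfies
$$|Sx|/\sqrt2\le p_0(x)\le\nu(x)^{1-1/m}|Sx|^{1/m}.$$
By (10) and Hölder's inequality, $\|p_0(d_k)\|_2\le4\cdot2^{-k/m}$. Summing over $k$ shows that $p_0/C$ is admissible. Proposition 6.5 thus provides a norm $p_1\ge p_0$ with $\mathbb E\,p_1(G)^2\le C$ and type 2 constant at most $C$.

*Step 2: Uniform convexity.* As in [1], we now interpolate. Define
$$p(x)^2:=\int_0^\infty u^{-2\vartheta}K_{p_1}(u,x)^2\,\frac{du}u .$$
Then $p\le Cp_1$ and $K_{p_1}(u,x)\le Cu^\vartheta p(x)$. Type 2 constants do not increase under $\ell_2$-sums, quotients and $L_2$-integrals, so that of $p$ is at most $C$.

Given $x$ and $x'$, let $(y_u,z_u)$ and $(y_u',z_u')$ be their optimal decompositions. Put $B:=\frac12(p(x)^2+p(x')^2)$ and $\Delta:=B-p(\frac{x+x'}2)^2$. Convexity and the parallelogram law give
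$$\int_0^\infty u^{-2\vartheta}p_1\Big(\frac{y_u-y_u'}2\Big)^2\frac{du}u\le B,\qquad\int_0^\infty u^{2-2\vartheta}\Big|S\frac{z_u-z_u'}2\Big|^2\frac{du}u\le\Delta .$$
We estimate $K_{p_1}(u,\frac{x-x'}2)$ using the decompositions at $\lambda u$. This yields
$$p\Big(\frac{x-x'}2\Big)^2\le\inf_{\lambda>0}\big(\lambda^{2\vartheta}B+\lambda^{2\vartheta-2}\Delta\big)\le2\Delta^{2/r}B^{1-2/r}.\tag{14}$$

*Step 3: Domination.* Let $x=y_k+z_k$ be optimal for $K_\nu(2^k,x)$. Since $z_k\to0$, we have $x=y_0+\sum_{k\ge0}(y_{k+1}-y_k)$. Applying (13) to $y_0$ and to $y_{k+1}-y_k=z_k-z_{k+1}$ gives
$$\|x\|\le C\sum_{k\ge0}2^{-k\theta}K_\nu(2^k,x).$$
By the definition of $p_0$, we have $K_\nu(2^k,y+z)\le2^{k/m}p_1(y)+2^k|Sz|$ for all $y$ and $z$. Hence $K_\nu(2^k,x)\le C2^{k(1/m+\vartheta)}p(x)$, and we obtain $\|x\|\le Cp(x)$.

*Step 4: Infinite dimensions.* We may assume $\mathbb E\|X\|_E^2=1$. Expand $X=\sum g_ix_i$, with convergence almost surely and in $L_2$, see [3, Section 3.5]. Group the series into finite blocks, $X=\sum_{n\ge0}u_nG_n$, where $u_n:\mathbb R^{D_n}\to E$ is linear and $\mathbb E\|u_nG_n\|_E^2\le16^{-n}$. Let $p^{(n)}$ be the norm constructed above from the seminorm $4^n\|u_n\cdot\|_E$.

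Let $\tilde F$ be the $\ell_2$-sum of the spaces $(\mathbb R^{D_n},2^{-n}p^{(n)})$. Then $T_2(\tilde F)\le C$ and $\mathbb E\|(G_n)\|_{\tilde F}^2\le C$. By Hölder's inequality, (14) holds in $\tilde F$, so this space is $r$-uniformly convex. The map $u:\tilde F\to E$, $(y_n)\mapsto\sum u_ny_n$, has norm at most $C$. Its range $F$, equipped with $\|u\|$ times the quotient norm, has all the asserted properties. $\square$

**Proof of Corollary 3.2:** *i) ⇒ ii).* By [9, Theorem 1.1], if the paths of a centered Gaussian process on a complete probability space lie in a separable BSF with positive probability, then the process has a version that is a Gaussian element of this space. Apply Theorem 3.1 to this version. The resulting $F$ embeds continuously into $E$ and is therefore a BSF.

*ii) ⇒ i).* Spaces of type 2 have finite cotype [16]. $\square$

### 6.7 Proofs for Posteriors and for the Examples

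**Proof of Theorem 4.1:** Theorem 3.1 gives *i) ⇒ ii)*. It also gives *i) ⇒ iii)*, by symmetrizing conditionally on $\mathcal G$ and using the type 2 inequality in $F$.

Under *ii)*, we have $\mathbb E\|X\|_F^2<\infty$. So almost every posterior is concentrated on $F$ and has a finite second moment there. By [8], it satisfies the CLT in $F$, and hence in $E$. This is *iv)*.

It remains to show that *iii)* and *iv)* fail if $E$ has no finite cotype. By [16], for $n_k:=2^{k^6}$ there are linear maps $u_k:\mathbb R^{n_k}\to E$ with $\|x\|_\infty\le\|u_kx\|_E\le2\|x\|_\infty$. The independent vectors $X^{(k)}:=k^{-5}u_kG_k$ satisfy $\mathbb E\|X^{(k)}\|^2\le Ck^{-4}$, so $X:=\sum X^{(k)}$ converges.

Let $\mathcal G$ be generated by the absolute values $|G_{kj}|$ of all coordinates. Given $\mathcal G$, the Gaussian vector $\Gamma_k:=k^{-5}u_k(|G_{kj}|g_j)_j$ has the posterior covariance of $X^{(k)}$. With probability tending to one, at least $\sqrt{n_k}$ of the $|G_{kj}|$ exceed $\frac12\sqrt{\log n_k}$. On this event,
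$$\mathbb E\big[\|\Gamma_k\|\,\big|\,\mathcal G\big]\ge ck^{-5}\log n_k\ge c'k .$$
Statement *iii)*, applied to $X^{(k)}$ with $n\to\infty$, would give $\mathbb E\|\Gamma_k\|^2\le Ck^{-4}$ by the finite-dimensional CLT, which is impossible.

Statement *iv)* would give, almost surely, a Gaussian element of $E$ whose covariance dominates that of every $\Gamma_k$. Its expected norm would be at least $\sup_k\mathbb E[\|\Gamma_k\|\,|\,\mathcal G]=\infty$, which is again impossible. $\square$

For the examples, suppose that a centered Gaussian sequence $X$ with independent coordinates is carried by $F$. Flipping the signs outside a finite set $A$ preserves the law of $X$. Therefore
$$\mathbb E\|X\mathbf 1_A\|_F^2\le\mathbb E\|X\|_F^2<\infty.\tag{15}$$

**Proof of Example 5.1:** The paths lie in $c_0$ by the Borel–Cantelli lemma. Suppose they lie in a separable BSF $E\subset\ell_\infty$ of cotype $q$. The inclusion is continuous by the closed graph theorem. Hence (15) and the cotype give $\sum_j|X_j|^q<\infty$ almost surely, which is false. $\square$

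**Proof of Example 5.2:** Split $\mathbb N$ into intervals $B_k$ of length $n_k:=2^{k^5}$, and put $X_i:=k^{-2}n_k^{-1/q}g_i$ for $i\in B_k$. The bound $x_i^*\le i^{-1/(2q)}\|x\|_{2q}$ shows that $\mathbb E\|X\mathbf 1_{B_k}\|_{q,1}\le Ck^{-2}$. So $X$ is a Gaussian element of $\ell_{q,1}$.

Suppose it is carried by a space $F$ of type 2 and cotype $q$. Put $\sigma(A):=(\mathbb E\|g\mathbf 1_A\|_F^2)^{1/2}$. By (15), we have $\sigma(B_k)\le Ck^2n_k^{1/q}$. Partition $B_k$ into intervals $A$ of length $2^j$. The cotype gives $\sum_A\sigma(A)^q\le C\sigma(B_k)^q$, so at least half of these intervals satisfy $\sigma(A)\le Ck^22^{j/q}$.

Working downwards from $j=k^5-3$ to $j=1$, we can thus select pairwise disjoint intervals $A_j$ with this property. For $y:=\sum_j2^{-j/q}g\mathbf 1_{A_j}$, type 2 gives $\mathbb E\|y\|_F\le Ck^{9/2}$. On the other hand, Jensen's inequality gives
$$\mathbb E\|y\|_{q,1}\ge c\Big\|\sum_j2^{-j/q}\mathbf 1_{A_j}\Big\|_{q,1}\ge c'k^5 .$$
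For large $k$ this contradicts the continuity of the embedding of $F$ into $\ell_{q,1}$. $\square$
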